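# Noise as a Prior: A Short Proof of the Optimal Few-Shot Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ildiz, Zhao, and Oymak (2024) show that the smallest asymptotic few-shot risk of a shared linear representation is the value of a strongly convex program. Their proof starts from the limiting distribution of the minimum-norm interpolator, which rests on the convex Gaussian min-max theorem. We give an elementary proof that optimizes before taking any limit. An exact identity shows that label noise acts as an isotropic addition to the task prior, up to a constant. The problem thus becomes noiseless, and the Pythagorean theorem solves it. This yields the optimal representation in closed form, at finite sample size and without joint diagonalizability. One leave-one-out estimate gives the limit of its risk, and completing squares gives the convex program's minimum and its strong convexity. The single-task reduction and the formula for individual task risks follow from the same lemmas.

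## 1 INTRODUCTION

In multitask representation learning, several regression tasks share a matrix $W\in\mathbb R^{d\times R}$, and each task fits its own head on the features $W^\top x$. When a task has only $N<R$ samples, its head is the minimum-norm interpolator. The test risk then depends both on the subspace that $W$ selects and on the weights it assigns within that subspace.

Ildiz et al. (2024) use this model to explain emergence and inverse scaling. Their central result, Theorem 4.10, identifies the optimal asymptotic risk with the minimum of an explicit functional and states that this functional is strongly convex. They first compute the limiting risk of every admissible representation (their Theorem 4.5). They then merge the tasks (Theorem 4.7), select a subspace (Proposition 4.9), and optimize the weights. Most of the difficulty lies in the first step, which is imported from Chang et al. (2021). This raises a question:

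> **Q:** Can the best representation be found directly, without first computing the limiting risk of all the others?

We show that it can. Our contributions are:

(i) **An exact solution.** Label noise of variance $\sigma^2$ is equivalent, up to an additive constant, to extra prior variance $\sigma^2/(R-N-1)$ in each retained direction (Lemma 3.2). Consequently, the optimal weights are the leading eigenvalues of the whitened average task covariance, all shifted by one explicit number (Proposition 3.5).

(ii) **A short proof of the main theorem.** Theorem 3.8 contains Theorem 4.10 of Ildiz et al. (2024) and also gives the minimizer and a modulus of strong convexity. Appendices A and B contain the whole proof. It quotes only the three classical facts listed in Section 2.

(iii) **Individual task risks.** The limiting risk of a general representation is no longer needed for the main theorem. We nevertheless recover it in a few more lines (Theorem 3.9).

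### 1.1 Related Works

**Asymptotic risk of interpolation:** The rigorous routes to the risk formula that we know of use the convex Gaussian min-max theorem (Chang et al., 2021; Sun et al., 2021) or deterministic equivalents for anisotropic resolvents (Wu & Xu, 2020; Richards et al., 2021; Hastie et al., 2022; Bach, 2024). We use neither, and we need no ridge parameter or tail bound on singular values.

The closest elementary derivation is that of Simon et al. (2023), who describe it as nonrigorous. They remove one feature, determine a constant from the trace of a projection, and differentiate with respect to the eigenvalues. We use the first two ideas in Lemma 3.6 and the third in Theorem 3.9, where it is justified by the standard argument for derivatives of limits of concave functions. The limit in Lemma 3.6 is known, and its rank-one estimates are classical (Silverstein & Bai, 1995). The quantity it evaluates is the trace error of a Gaussian Nyström approximation (Dereziński et al., 2020; Epperly & Webber, 2026).

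**Optimal representations:** Sun et al. (2021) treat a single task through the KKT conditions of the asymptotic problem. We follow them in whitening the features and counting discarded directions as noise. Wu & Xu (2020) and Amari et al. (2021) optimize the bias and variance separately and discuss weights lying between the two solutions. The optimality of prior-matched weights for the bias, used in Lemma 3.4, is the classical principle of best linear prediction. Oravkin & Rebeschini (2021) find the finite-sample optimum in the larger class of interpolators that are linear in the labels. Belkin et al. (2020) use the inverse Wishart mean to compute the risk exactly for equal weights. To our knowledge, Lemma 3.2 for unequal weights and the closed form in Proposition 3.5 are new.

## 2 PROBLEM SETUP

**Notation:** We write $[p]=\{1,\dots,p\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The standard basis vectors are $e_i$, and $\|\cdot\|_F$ is the Frobenius norm.

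Task $k\in[K]$ observes $y_k=X_k\beta_k+\varepsilon_k$. The $N_k$ rows of $X_k$ are independent $\mathcal N(0,\Sigma_{\mathcal X})$ vectors, with $\Sigma_{\mathcal X}\succ0$. The vector $\beta_k$ has mean zero and covariance $\Sigma_k$, and $\varepsilon_k$ has mean zero and covariance $\sigma_k^2I$. The three objects are independent. We take $N_k+2\le R\le d$.

A *representation* is a matrix $W\in\mathbb R^{d\times R}$ of rank $R$. The head of task $k$ is $h_k=(X_kW)^\dagger y_k$, and the test risks are

$$
\mathcal R_k(W)=\mathbb E\|Wh_k-\beta_k\|^2_{\Sigma_{\mathcal X}}+\sigma_k^2,
\qquad
\mathcal R_{FS}(W)=\frac{\sum_kN_k\mathcal R_k(W)}{\sum_kN_k}.
$$

They depend on $W$ only through $WW^\top$, so requiring orthogonal columns changes nothing. Define

$$
\Gamma_k=\Sigma_{\mathcal X}^{1/2}\Sigma_k\Sigma_{\mathcal X}^{1/2},
\qquad
\Sigma_{\mathcal X}^{1/2}WW^\top\Sigma_{\mathcal X}^{1/2}=U\operatorname{diag}(\lambda)U^\top,
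\tag{1}
$$

where $U=[u_1,\dots,u_d]$ is orthogonal and $\lambda_i>0$ exactly for $i\le R$. We call the $u_i$ the *directions* of $W$ and the $\lambda_i$ its *weights*.

Gaussian features are the setting of the proof in Ildiz et al. (2024), which invokes a theorem for the linear Gaussian problem. The feature covariance alone does not determine the risk. Indeed, multiplying each row by an independent copy of a nonconstant $r>0$ with $\mathbb Er^2=1$ preserves the covariance, but multiplies the error due to training noise by $\mathbb Er^{-2}>1$.

**Classical facts:** Let $Y$ be an $N\times n$ standard Gaussian matrix with $n\ge N$, and let $H=YY^\top$.

- **(F1)** The matrices $H$ and $H^{-1/2}Y$ are independent. If $n\ge N+2$, then $\mathbb EH^{-1}=I/(n-N-1)$ (Muirhead, 1982).
- **(F2)** If $n\ge N+4$, then $\mathbb E\operatorname{tr}H^{-2}=\frac{N(n-1)}{(n-N)(n-N-1)(n-N-3)}$ (von Rosen, 1988).
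- **(F3)** If $\Gamma$ is symmetric with eigenvalues $s_1\ge\dots\ge s_d$ and $(u_i)$ is an orthonormal basis, then $\sum_{i>m}u_i^\top\Gamma u_i\ge\sum_{i>m}s_i$ for $0\le m<d$ (Fan, 1949).

## 3 FEW-SHOT LEARNING

We first reduce the problem to a single noiseless task. We then solve it and pass to the limit. Finally, we return to the individual tasks.

### 3.1 From Many Noisy Tasks to One Noiseless Task

**Definition 3.1** *A weight vector is a vector $\lambda\in[0,\infty)^d$ with exactly $R$ positive entries. Let $Z$ be an $N\times d$ standard Gaussian matrix with columns $z_i$, where $N+2\le R$. Set*

$$
L=\operatorname{diag}(\lambda),\qquad G=ZLZ^\top,\qquad A=LZ^\top G^{-1},\qquad Q=I-AZ,
$$

$$
b_i(\lambda)=\mathbb E\|Qe_i\|^2,\qquad v(\lambda)=1+\mathbb E\|A\|_F^2,\qquad g(\lambda)=\sum_i\lambda_ib_i(\lambda).
$$

Here $b_i$ is the cost of a unit of signal in direction $i$, and $v$ is the cost of a unit of noise. Neither changes when $\lambda$ is rescaled. The key observation is that the signal costs determine the noise cost.

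**Lemma 3.2** *The numbers $b_i$ and $v$ are finite, $b_j=v$ whenever $\lambda_j=0$, and*

$$
(R-N-1)\,v=N-1+\sum_{i:\lambda_i>0}b_i. \tag{2}
$$

**Proposition 3.3** *For every representation, with $N=N_k$ in Definition 3.1,*

$$
\mathcal R_k(W)=\sum_{i=1}^d b_i(\lambda)\,u_i^\top\Gamma_ku_i+\sigma_k^2\,v(\lambda). \tag{3}
$$

Both statements are proved in Appendix A. Formula (3) is linear in $(\Gamma_k,\sigma_k^2)$. Hence, when all sample sizes are equal, $\mathcal R_{FS}$ is the risk of a single task with parameters

$$
\Gamma=\frac1K\sum_k\Gamma_k,\qquad\sigma^2_{avg}=\frac1K\sum_k\sigma_k^2.
$$

This is Theorem 4.7 of Ildiz et al. (2024), now at finite sample size.

### 3.2 Solving the Reduced Problem

Throughout this subsection, $N_k=N$ for all $k$. Identity (2) converts noise into signal, so it suffices to know the best weights in the absence of noise. They are the ones that match the prior.

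**Lemma 3.4** *For any two weight vectors $\lambda,\lambda'$, with $Q$ formed from $\lambda$,*

$$
\sum_i\lambda_ib_i(\lambda')\ \ge\ g(\lambda)=\sum_i\lambda_i\,\mathbb EQ_{ii}. \tag{4}
$$

*Moreover, $b_i(\lambda)\le b_j(\lambda)$ whenever $\lambda_i>\lambda_j$.*

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Gamma$, and let the columns of $V\in\mathbb R^{d\times R}$ be orthonormal eigenvectors for $s_1,\dots,s_R$. Put

$$
\bar\sigma^2=\sigma_{avg}^2+\sum_{i>R}s_i,\qquad
\mu=\frac{\bar\sigma^2}{R-N-1},\qquad
\lambda^*=(s_1+\mu,\dots,s_R+\mu,0,\dots,0).
$$

**Proposition 3.5** *Suppose $s_R+\mu>0$. Then*

$$
W^*=\Sigma_{\mathcal X}^{-1/2}\,V\operatorname{diag}\big(\sqrt{s_1+\mu},\dots,\sqrt{s_R+\mu}\big) \tag{5}
$$

*minimizes $\mathcal R_{FS}$ over all representations, and $\mathcal R_{FS}(W^*)=g(\lambda^*)+(N-1)\mu$.*

It remains to find the limit of $g$. Fix $\kappa>1$. For a random variable $\Lambda>0$, let $\xi(\Lambda)$ be the positive solution of

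$$
\mathbb E\big[(1+\xi\Lambda)^{-1}\big]=1-\kappa^{-1}. \tag{6}
$$

It exists and is unique because the left side is continuous and strictly decreasing from $1$ to $0$. Below, $0<c<C$ are fixed constants and empirical distributions converge weakly.

**Lemma 3.6** *Let $N\to\infty$ with $R/N\to\kappa$. Suppose the positive weights lie in $[c,C]$ and their empirical distribution converges to the law of $\Lambda$. Then $g(\lambda)/R\to1/(\kappa\,\xi(\Lambda))$.*

**Assumption 3.7** *As $N\to\infty$, we have $R/N\to\kappa>1$ and $\bar\sigma^2\to\bar\sigma_\infty^2<\infty$. The numbers $(Rs_i)_{i\le R}$ lie in $[c,C]$, and their empirical distribution converges to the law of a random variable $S$.*

**Theorem 3.8** *Suppose Assumption 3.7 holds. Let $\mathcal C$ be the set of random variables $\zeta$, on the probability space of $S$, with $0<\zeta\le1$ almost surely and $\mathbb E\zeta=1-\kappa^{-1}$. Define*

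$$
f(\zeta)=\frac{\mathbb E[S\zeta^2]+\bar\sigma_\infty^2}{1-\kappa\,\mathbb E[(1-\zeta)^2]},
\qquad
\nu=\frac{\kappa\bar\sigma_\infty^2}{\kappa-1},\qquad a=\frac1{\xi(S+\nu)}.
$$

*Then*

$$
\lim_{N\to\infty}\ \min_W\mathcal R_{FS}(W)=\min_{\zeta\in\mathcal C}f(\zeta)=\frac{a+\nu}{\kappa}, \tag{7}
$$

*and the minimizer of $f$ is $\zeta^*=a/(S+\nu+a)$. The functional $f$ is strongly convex on $\mathcal C$: for $\zeta,\eta\in\mathcal C$ and $t\in[0,1]$,*

$$
f\big(t\zeta+(1-t)\eta\big)\le tf(\zeta)+(1-t)f(\eta)-(a+\nu)\,t(1-t)\,\mathbb E[(\zeta-\eta)^2]. \tag{8}
$$

The statements of this subsection are proved in Appendix B.

**Comparison with the original statement:** Ildiz et al. (2024) assume that $\Sigma_{\mathcal X}$, the $\Sigma_k$, and $WW^\top$ are jointly diagonalizable. In their notation,

$$
\lambda_i=d_{\mathcal X,i},\qquad u_i^\top\Gamma_ku_i=d_{\mathcal X,i}\,d_{k,i}.
$$

Their Assumption 4.4 asks that $(d_{\mathcal X,i},(Rd_{k,i})_k)$ converge empirically to $(\Lambda,(M_k)_k)$, with positive upper and lower bounds. We apply the bounds to $Rd_{k,i}$, as their proof does, and read their constant $\bar\sigma_{avg}^2$ as $\bar\sigma^2_\infty$. For the range space prescribed in their theorem, these hypotheses imply Assumption 3.7 with $S=M\Lambda$, where $M=\frac1K\sum_kM_k$. Our $f$ and $\mathcal C$ are then theirs.

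The order of the limit and the minimum in (7) is immaterial. No sequence of representations does better than $W^*$. Moreover, under their hypotheses, $\sqrt R\,W^*$ satisfies their assumptions when $V$ consists of the common eigenvectors spanning that range space. Thus Theorem 3.8 contains their Theorem 4.10.

Their argument for strong convexity treats $M\Lambda$ and $\zeta$ as independent. This fails at $\zeta^*$ unless $S$ is constant, since $\zeta^*$ is a strictly decreasing function of $S$. Our proof of (8) allows any dependence.

### 3.3 Risks of the Individual Tasks

Inequality (4) says that $(b_i(\lambda))_i$ is a supergradient of $g$ at $\lambda$. The limit of $g$ therefore determines the limiting risk of each task. Here the representation need not be optimal, and the sample sizes may differ.

**Theorem 3.9** *Fix $k$ and a sequence of representations with $N_k\to\infty$ and $R/N_k\to\kappa_k>1$. Suppose the pairs $(\lambda_i,Ru_i^\top\Gamma_ku_i)_{i\le R}$ lie in $[c,C]\times[0,C]$ and converge empirically to $(\Lambda,S_k)$. Suppose also that $\sigma_k^2+\sum_{i>R}u_i^\top\Gamma_ku_i\to\bar\sigma_k^2<\infty$. Let $\zeta_k=(1+\xi_k\Lambda)^{-1}$, where $\xi_k$ solves (6) with $\kappa=\kappa_k$. Then*

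$$
\mathcal R_k(W)\to\frac{\mathbb E[S_k\zeta_k^2]+\bar\sigma_k^2}{1-\kappa_k\,\mathbb E[(1-\zeta_k)^2]}. \tag{9}
$$

Appendix C contains the proof. Setting $S_k=M_k\Lambda$ and averaging with weights proportional to $N_k$ gives Theorem 4.5 of Ildiz et al. (2024).

## 4 DISCUSSION

The optimal few-shot representation is determined by two finite-sample facts. Noise adds an isotropic term to the prior, and the best weights match the prior. Asymptotic analysis is needed only to evaluate the resulting risk. Formula (5) also replaces the gradient descent step in the algorithm of Ildiz et al. (2024), and it shows that noise and discarded directions affect the optimal weights only through the single number $\mu$.

With unequal sample sizes, the costs $b_i$ differ between tasks. Theorem 3.9 still gives each risk, but our argument does not identify the optimal representation. That case also lies outside the original theorem.

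# Supplementary Materials

## A Proofs for Subsection 3.1

**Lemma A.1 (Restated Lemma 3.2)** *The costs are finite, $b_j=v$ if $\lambda_j=0$, and $(R-N-1)v=N-1+\sum_{\lambda_i>0}b_i$.*

*Proof.* If $\lambda_j=0$, then row $j$ of $A$ vanishes and $A$ is independent of $z_j$. Hence

$$
b_j=\mathbb E\|e_j-Az_j\|^2=1+\mathbb E\|A\|_F^2=v.
$$

Deleting these coordinates changes neither $v$ nor the remaining $b_i$, so we may assume $d=R$. Write $Z=H^{1/2}O$ with $H=ZZ^\top$ and $OO^\top=I$. Then

$$
A=FH^{-1/2},\qquad AZ=FO,\qquad\text{where }F=LO^\top(OLO^\top)^{-1}.
$$

The matrix $F$ is a bounded function of $O$. By (F1),

$$
v-1=\mathbb E\operatorname{tr}(F^\top FH^{-1})=\frac{\mathbb E\|F\|_F^2}{R-N-1}<\infty.
$$

Since $\operatorname{tr}(AZ)=\operatorname{tr}(ZA)=N$ and $\|FO\|_F=\|F\|_F$,

$$
\sum_ib_i=\mathbb E\|I-AZ\|_F^2=R-2N+(R-N-1)(v-1).
$$

Rearranging gives (2). ∎

**Proposition A.2 (Restated Proposition 3.3)** *For every representation, $\mathcal R_k(W)=\sum_ib_i\,u_i^\top\Gamma_ku_i+\sigma_k^2v$.*

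*Proof.* Put $Z=X_k\Sigma_{\mathcal X}^{-1/2}U$ and $\theta=U^\top\Sigma_{\mathcal X}^{1/2}\beta_k$. Then $Z$ is standard Gaussian and $y_k=Z\theta+\varepsilon_k$. By (1),

$$
U^\top\Sigma_{\mathcal X}^{1/2}Wh_k=U^\top\Sigma_{\mathcal X}^{1/2}WW^\top X_k^\top(X_kWW^\top X_k^\top)^{-1}y_k=Ay_k.
$$

Therefore

$$
\mathcal R_k(W)=\mathbb E\|A\varepsilon_k-Q\theta\|^2+\sigma_k^2=\operatorname{tr}\big(\mathbb E[Q^\top Q]\,U^\top\Gamma_kU\big)+\sigma_k^2v.
$$

Replacing $z_i$ by $-z_i$ preserves the law of $Z$ and changes the sign of $(Q^\top Q)_{ij}$ for $j\ne i$. Thus $\mathbb E[Q^\top Q]=\operatorname{diag}(b_1,\dots,b_d)$. ∎

## B Proofs for Subsection 3.2

**Lemma B.1 (Restated Lemma 3.4)** *We have $\sum_i\lambda_ib_i(\lambda')\ge g(\lambda)=\sum_i\lambda_i\mathbb EQ_{ii}$. If $\lambda_i>\lambda_j$, then $b_i(\lambda)\le b_j(\lambda)$.*

*Proof.* Form $A',Q'$ from $\lambda'$ and the same $Z$. We have $Q'=Q+(A-A')Z$ and $QLZ^\top=LZ^\top-AG=0$. The cross terms therefore vanish, and

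$$
Q'LQ'^\top=QLQ^\top+(A-A')G(A-A')^\top\succeq QLQ^\top=QL.
$$

Taking traces and expectations gives (4).

Now let $\lambda'$ be $\lambda$ with entries $i$ and $j$ exchanged. The columns of $Z$ are exchangeable, so this exchanges $b_i$ and $b_j$ and fixes the other costs. Inequality (4) becomes $(\lambda_i-\lambda_j)(b_j(\lambda)-b_i(\lambda))\ge0$. ∎

**Proposition B.2 (Restated Proposition 3.5)** *If $s_R+\mu>0$, then $\min_W\mathcal R_{FS}(W)=\mathcal R_{FS}(W^*)=g(\lambda^*)+(N-1)\mu$.*

*Proof.* Let $W$ be any representation. By Lemmas 3.2 and 3.4, we can reorder its first $R$ directions so that

$$
0=:b_0\le b_1\le\dots\le b_d,\qquad b_i=v\ \text{ for } i>R.
$$

Multiplying (F3) by $b_{m+1}-b_m$ and summing over $m$ gives $\sum_ib_iu_i^\top\Gamma u_i\ge\sum_ib_is_i$. We now apply (3), (2), and (4), in that order:

$$
\begin{aligned}
\mathcal R_{FS}(W)&\ge\sum_{i\le R}b_is_i+\bar\sigma^2v\\
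&=\sum_{i\le R}b_i\,(s_i+\mu)+(N-1)\mu\\
&\ge g(\lambda^*)+(N-1)\mu.
\end{aligned}
$$

For $W^*$, the directions can be taken to be the ordered eigenvectors of $\Gamma$, and the weights are $\lambda^*$. Hence (3) and (2) give exactly this value. ∎

Allowing $N\le\operatorname{rank}W<R$ does not lower the minimum. Such a $W$ is a limit of rank-$R$ matrices whose predictors converge almost surely, so Fatou's lemma preserves the lower bound.

**Lemma B.3 (Restated Lemma 3.6)** *If $R/N\to\kappa>1$ and the positive weights lie in $[c,C]$ and converge empirically to $\Lambda$, then $g(\lambda)/R\to1/(\kappa\xi)$, where $\xi=\xi(\Lambda)$.*

*Proof.* As before, assume $d=R$. Set

$$
G_i=G-\lambda_iz_iz_i^\top,\qquad \tau_i=z_i^\top G_i^{-1}z_i,\qquad \tau=\operatorname{tr}G^{-1},\qquad \phi_i(x)=\frac1{1+\lambda_ix}.
$$

The Sherman–Morrison formula gives

$$
Q_{ii}=1-\lambda_iz_i^\top G^{-1}z_i=\phi_i(\tau_i),
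\qquad
0\le\operatorname{tr}G_i^{-1}-\tau=\frac{\lambda_iz_i^\top G_i^{-2}z_i}{1+\lambda_i\tau_i}\le\|G_i^{-1}\|_F.
$$

Given $G_i$, the Gaussian quadratic form $\tau_i$ has mean $\operatorname{tr}G_i^{-1}$ and variance $2\|G_i^{-1}\|_F^2$. Since $G_i\succeq c\sum_{j\ne i}z_jz_j^\top$, comparing eigenvalues and using (F2) with $n=R-1$ gives $\mathbb E\|G_i^{-1}\|_F^2=O(1/N)$. Hence $\mathbb E|\tau_i-\tau|=O(N^{-1/2})$, uniformly in $i$. Each $\phi_i$ is $C$-Lipschitz on $[0,\infty)$, so

$$
\delta:=\frac1R\sum_i|Q_{ii}-\phi_i(\tau)|\qquad\text{satisfies}\qquad\mathbb E\delta\to0.
$$

The differences $\phi_i(\tau)-\phi_i(\xi)$ all have the same sign, and $\operatorname{tr}Q=R-N$. Therefore

$$
\frac1R\sum_i|\phi_i(\tau)-\phi_i(\xi)|
=\Big|\frac1R\sum_i\big(\phi_i(\tau)-\phi_i(\xi)\big)\Big|
\le\delta+\Big|1-\frac NR-\frac1R\sum_i\phi_i(\xi)\Big|.
$$

The last term tends to zero by (6). Thus $\frac1R\sum_i\mathbb E|Q_{ii}-\phi_i(\xi)|\to0$, and (4) and (6) give

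$$
\frac{g(\lambda)}R=\frac1R\sum_i\lambda_i\,\mathbb EQ_{ii}\to\mathbb E\Big[\frac{\Lambda}{1+\xi\Lambda}\Big]=\frac1{\kappa\xi}.\qquad∎
$$

**Theorem B.4 (Restated Theorem 3.8)** *Under Assumption 3.7, both $\lim\min_W\mathcal R_{FS}(W)$ and $\min_{\mathcal C}f$ equal $f^*:=(a+\nu)/\kappa$. The minimizer of $f$ is $\zeta^*$, and (8) holds.*

*Proof.* **First part (the optimal risk).** We have $R\mu\to\nu$. The positive entries of $R\lambda^*$ therefore stay in a compact subinterval of $(0,\infty)$ and converge empirically to $S+\nu$. Since $g$ is homogeneous of degree one, Proposition 3.5 and Lemma 3.6 give

$$
\min_W\mathcal R_{FS}(W)=\frac{g(R\lambda^*)}R+(N-1)\mu\to\frac a\kappa+\frac\nu\kappa=f^*.
$$

**Second part (the minimum of $f$).** Let $\Delta(\zeta)=1-\kappa\,\mathbb E[(1-\zeta)^2]$. On $\mathcal C$, the constraint on $\mathbb E\zeta$ gives

$$
\Delta(\zeta)=\kappa\,\mathbb E[\zeta(1-\zeta)]\in(0,1],\qquad\bar\sigma_\infty^2=\nu\,\mathbb E\zeta. \tag{10}
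$$

Here $\Delta(\zeta)>0$ because $\zeta>0$ and $\mathbb E\zeta<1$. By (6), $\zeta^*\in\mathcal C$. Put $\rho=S+\nu+a$, so that $\rho\zeta^*=a$. For every $\zeta\in\mathcal C$,

$$
\begin{aligned}
\Delta(\zeta)\big(f(\zeta)-f^*\big)
&=\mathbb E[S\zeta^2]+\nu\,\mathbb E\zeta-(a+\nu)\,\mathbb E[\zeta-\zeta^2]\\
&=\mathbb E[\rho\zeta^2]-a\,\mathbb E\zeta\\
&=\mathbb E[\rho(\zeta-\zeta^*)^2].
\end{aligned}
$$

The last step uses $\mathbb E\zeta=\mathbb E\zeta^*$. Thus $f\ge f^*$, with equality exactly when $\zeta=\zeta^*$ almost surely.

**Third part (strong convexity).** We use the usual tangent bound for a quadratic-over-linear function (Boyd & Vandenberghe, 2004). Define the affine map $p(\zeta)=(\sqrt S\,\zeta,\bar\sigma_\infty)$ into the Hilbert space $L^2\times\mathbb R$, so that $f=\|p\|^2/\Delta$. Let $\zeta_0=t\zeta+(1-t)\eta\in\mathcal C$, and set

$$
w=\frac{p(\zeta_0)}{\Delta(\zeta_0)},\qquad q=2\langle w,p\rangle-\|w\|^2\Delta.
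$$

Then $f-q=\|p-\Delta w\|^2/\Delta$ is nonnegative on $\mathcal C$ and vanishes at $\zeta_0$. Also, $q(\zeta)$ is an affine function plus $\kappa\|w\|^2\,\mathbb E[\zeta^2]$. Hence

$$
tf(\zeta)+(1-t)f(\eta)\ge tq(\zeta)+(1-t)q(\eta)=f(\zeta_0)+\kappa\|w\|^2\,t(1-t)\,\mathbb E[(\zeta-\eta)^2].
$$

Finally, $\kappa\|w\|^2=\kappa f(\zeta_0)/\Delta(\zeta_0)\ge\kappa f^*=a+\nu>0$, which proves (8). ∎

## C Proof for Subsection 3.3

**Theorem C.1 (Restated Theorem 3.9)** *Under the hypotheses of Theorem 3.9, $\mathcal R_k(W)$ has the limit (9).*

*Proof.* We drop the subscript $k$ from $N_k,\kappa_k,\xi_k,\zeta_k$. Define

$$
\mu_k=\frac{\sigma_k^2+\sum_{i>R}u_i^\top\Gamma_ku_i}{R-N-1},\qquad\nu_k=\lim R\mu_k=\frac{\kappa\bar\sigma_k^2}{\kappa-1}.
$$

Let $\omega_i=R(u_i^\top\Gamma_ku_i+\mu_k)$ for $i\le R$, and $\omega_i=0$ otherwise. By (3) and (2),

$$
\mathcal R_k(W)=J+(N-1)\mu_k,\qquad J:=\frac1R\sum_i\omega_ib_i(\lambda).
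$$

The pairs $(\lambda_i,\omega_i)_{i\le R}$ are bounded and converge empirically to $(\Lambda,T)$, where $T=S_k+\nu_k$. For every sufficiently small fixed $h$ of either sign, the first $R$ entries of $\lambda+h\omega$ lie in $[c/2,2C]$. Then (4) and Lemma 3.6 give

$$
hJ\ge\frac{g(\lambda+h\omega)-g(\lambda)}R\to\gamma(h)-\gamma(0),\qquad\gamma(h):=\frac1{\kappa\,\xi(\Lambda+hT)}. \tag{11}
$$

By the implicit function theorem applied to (6), $h\mapsto\xi(\Lambda+hT)$ is differentiable at $0$. Its derivative $\xi'$ satisfies $\mathbb E[\zeta^2(\xi'\Lambda+\xi T)]=0$. Using $\xi\Lambda\zeta=1-\zeta$, we find

$$
\gamma'(0)=-\frac{\xi'}{\kappa\xi^2}=\frac{\mathbb E[T\zeta^2]}{\kappa\,\mathbb E[\zeta(1-\zeta)]}.
$$

Divide (11) by $h$. Letting $h\downarrow0$ gives $\liminf J\ge\gamma'(0)$, and letting $h\uparrow0$ gives $\limsup J\le\gamma'(0)$. Consequently,

$$
\mathcal R_k(W)\to\gamma'(0)+\frac{\nu_k}\kappa=\frac{\mathbb E[S_k\zeta^2]+\nu_k\,\mathbb E\zeta}{\kappa\,\mathbb E[\zeta(1-\zeta)]}.
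$$

As in (10), $\nu_k\mathbb E\zeta=\bar\sigma_k^2$ and the denominator equals $1-\kappa\,\mathbb E[(1-\zeta)^2]$. This is (9). ∎
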